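\documentclass[a4paper,12pt]{article}
\usepackage[top=0.75in,bottom=1in,left=0.75in,right=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{expl}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{\LARGE\bf Stability and Oscillation in Competitive Sponsored Search Markets with Unsplittable Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Chiu observed that a budget-constrained advertiser may switch between two search engines forever, and restored equilibrium by allowing budgets to be split. We determine when switching stops if budgets cannot be split. Each engine sells fixed supplies at market-clearing prices, and each advertiser has linear values and anticipates its own effect on those prices. We first show that a pure Nash equilibrium always exists for two engines with one keyword each, and that this guarantee is lost once an engine or a keyword is added. We then allow any number of engines and keywords, and let an advertiser switch only if its gross return (value plus unspent budget) grows by more than a factor $\alpha$. Switching stops in every market if and only if $\alpha\ge e$. If no advertiser pays more than a fraction $\kappa$ of its budget on account of its own effect on prices, the exact threshold is $e^{\kappa}$. For the mere existence of an approximate equilibrium, the factor $e^\kappa$ is optimal to first order in $\kappa$. Finally, deciding existence is NP-hard for every factor below the golden ratio, while any fixed factor above $e^3$ can be reached in polynomial time.
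\end{abstract}

\section{Introduction}
Search engines are financed by selling the attention of their users. An advertiser tells an engine what each keyword is worth to it and how much it can spend, and the demand of all advertisers on that engine determines the prices. With several engines, prices also steer the advertisers: a cheap engine attracts budgets and thereby stops being cheap. Any prediction about revenue, welfare or the survival of a weaker engine presumes that this process comes to rest.

Liu and Chiu \cite{LC} modeled the process for two engines selling one keyword each. They found that an advertiser who compares current prices may move back and forth indefinitely, and they proved the existence of an equilibrium under the assumption that budgets can be split between engines. They left markets with more engines and with many keywords for future work. Does the market settle when each campaign must be run on one engine? Is the oscillation only a result of advertisers overlooking their own effect on prices? If it is not, how reluctant to move must advertisers be for it to stop?

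This paper answers these questions. As in the last two stages of the game in \cite{LC}, supplies are fixed, values and budgets are reported truthfully, and each engine clears its own market. Unlike there, an advertiser evaluates another engine at the prices that would prevail \emph{after} it joined. Its \emph{return} is the value it receives plus the money it keeps, divided by its budget. Its \emph{market power} is the share of its budget that it pays because its own presence has raised prices, a number between $0$ and $1$.

Our contributions are the following.
\begin{itemize}
\item \emph{Where exact stability holds.} For two engines with one keyword each, a stable partition of the advertisers always exists and can be found in quadratic time. No other combination of two or more engines and their keyword counts has this guarantee (Theorems \ref{th:duo} and \ref{th:class}).
\item \emph{The exact threshold for oscillation.} Suppose market power is at most $\kappa\in(0,1]$. Every sequence of switches, each multiplying the mover's return by more than $e^\kappa$, is finite, for any number of engines, keywords and advertisers. For every smaller factor, two identical multi-keyword engines can oscillate forever (Theorem \ref{th:main}). In particular, the threshold over all markets is $e$.
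\item \emph{Approximate stability.} Consequently some partition is always stable up to the factor $e^\kappa$. For $\kappa\le(\sqrt5-1)/2$, no factor below $1+\kappa$ can be guaranteed, and for rational such $\kappa$ the corresponding decision problem is NP-hard (Proposition \ref{pr:ring} and Theorem \ref{th:hard}). Any fixed factor above $e^3$ can be attained in polynomial time (Theorem \ref{th:alg}). We do not close the gap between $1+\kappa$ and $e^\kappa$ for existence.
\end{itemize}

Section \ref{sec:rel} reviews earlier work. Section \ref{sec:mono} develops the facts we need about a single engine. Section \ref{sec:duo} treats exact stability, Section \ref{sec:oli} the general market, and Section \ref{sec:comp} computation. Section \ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
Two lines of research are relevant. The first concerns advertising markets. A single engine in our model is a quasi-linear Fisher market \cite{CYZ,CDG}, whose outcome is also known as a first-price pacing equilibrium \cite{CKP} or an Arctic auction \cite{GTV}. Its prices maximize revenue among anonymous linear prices \cite{FGL}, which extends the monopoly analysis of \cite{LC}. Strategic behavior within one such market has been studied for buyers \cite{FLS} and for sellers \cite{LT}. Choice among competing auctions has been studied without budgets \cite{EFM,AMT}. The idea that a trader's own price impact can stabilize coexisting markets appears in Ellison, Fudenberg and M\"obius \cite{EFM}.

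The second line concerns congestion games. If each engine has one keyword and no reserve, and all values exceed all possible prices, our game is a weighted congestion game on parallel links with player-specific linear latencies \cite{GPP,GMT}. Such games have pure equilibria when there are two links \cite{Mil,GPP} or three players \cite{GPP}. Once values can bind, a price is no longer a function of the total budget on the engine, and these results do not apply. We show that the two-link result extends and the three-player result does not. Takazawa \cite{Tak} allows costs that depend on the set of users, but requires them to be common to all players for the main existence results. Approximate potentials are a standard route to approximate equilibria \cite{CR,GP}, and nonexistence was turned into gap hardness in \cite{CGG}. Our polynomial-time algorithm adapts the two-threshold phases of Caragiannis, Fanelli, Gravin and Skopalik \cite{CFGS}.

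We connect the two lines by using the dual of the Eisenberg--Gale program \cite{CDG} as an approximate potential. The worst case of our Lemma \ref{lem:sand} is a quasi-linear version of the bound behind the $1/e$ guarantee of Cole, Gkatzelis and Goel \cite{CGGo}. The values in our oscillating market resemble the triangular instance from online matching \cite{KVV}. To our knowledge, neither the classification nor the threshold has been established before.

\section{The Monopoly Market Model}\label{sec:mono}
\subsection{Prices and Returns}
Let $\mathcal I$ be a set of $m$ advertisers. Advertiser $i$ has a budget $B_i>0$ and a value $v_{ik}\ge0$ per unit of keyword $k$. An engine sells finitely many keywords, and keyword $k$ has a supply $S_k>0$ and a reserve price $c_k\ge0$. We write $B(T)=\sum_{i\in T}B_i$, and $I+i$ and $I-i$ for adding and removing an element. The \emph{return} of $i$ at prices $p$ is
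\[
r_i(p)=\max\Big\{1,\ \max_k \frac{v_{ik}}{p_k}\Big\},
\]
where $0/0=0$ and $v/0=\infty$ for $v>0$.

\begin{defn}
Prices $p\ge c$ and quantities $q_{ik}\ge0$ \emph{clear} the engine for $I\subseteq\mathcal I$ if:
\begin{enumerate}
\item $\sum_{i\in I}q_{ik}\le S_k$ for each $k$, with equality if $p_k>c_k$;
\item each $i\in I$ has a finite return, and $q_{ik}>0$ only if $v_{ik}=r_i(p)p_k$;
\item $\sum_kp_kq_{ik}\le B_i$ for each $i\in I$, with equality if $r_i(p)>1$.
\end{enumerate}
\end{defn}

Thus each advertiser buys a best affordable bundle. Its value plus unspent budget is $r_iB_i$, and its utility is $(r_i-1)B_i$. With one keyword and no reserve, these are the price and the utility of \cite{LC}.

Without reserves, a clearing outcome exists, its prices are unique \cite{CYZ,CKP}, and it can be computed in polynomial time from rational data \cite{GTV}. The same holds with reserves. Indeed, they are equivalent to a \emph{house advertiser} with values $c_k$ and a budget above $\sum_kc_kS_k$, who can never exhaust that budget and so always has return $1$. We write $p(I)$ for the prices, $r_i(I)$ for $r_i(p(I))$, and $q(I)$ for an arbitrary fixed clearing allocation. If $r_i(I)>1$ then $r_i(I)B_i\le\sum_kv_{ik}S_k$. Hence all log-returns are bounded by an integer $L$ that is polynomial in the input length.

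The first lemma collects comparative statics of a known kind \cite{LC,CKP}.

\begin{lem}\label{lem:mono}
Let $I\subseteq I'$ and $b=B(I'\setminus I)$. Then $p(I')\ge p(I)$, and
\[
\sum_kS_k\big(p_k(I')-p_k(I)\big)\le b,\qquad 1\le\frac{r_i(I)}{r_i(I')}\le1+\frac b{B_i}\quad(i\in I).
\]
\end{lem}
\begin{proof}
Use primes for the outcome of $I'$. Let $U=\{k:p'_k<p_k\}$. These keywords are sold out at $p$. An advertiser who buys from $U$ at $p$ has $r'_i>r_i\ge1$, so at $p'$ it spends its whole budget, and only on $U$. Therefore $\sum_Up'_kS_k\ge\sum_Up_kS_k$, which forces $U=\emptyset$.

Next let $U=\{k:p'_k>p_k\}$, which is sold out at $p'$. An advertiser of $I$ who buys from $U$ at $p'$ has $r_i>r'_i\ge1$, so at $p$ it spends its whole budget on $U$. Therefore $\sum_Up'_kS_k\le\sum_Up_kS_k+b$.

Finally, if $r_i>r_i'$, then $i$ spends $B_i$ at $p$ on keywords whose prices rise by a factor of at least $r_i/r_i'$. So $B_i(r_i/r_i'-1)\le b$.
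\end{proof}

\subsection{The Contribution of an Advertiser}
Define
\[
F(I,p)=\sum_kS_k(p_k-c_k)+\sum_{i\in I}B_i\ln r_i(p),\qquad W(I)=F(I,p(I)).
\]
Note that $W(\emptyset)=0$. The next lemma says that an advertiser contributes $B_i\ln r_i$ to $W$, up to the amount by which it raises its own bill.

\begin{lem}\label{lem:sand}
We have $W(I)=\min_{p\ge c}F(I,p)$. Moreover, for every $T\subseteq I$,
\[
0\ \le\ W(I)-W(I\setminus T)-\sum_{i\in T}B_i\ln r_i(I)\ \le\ \sum_{i\in T}\sum_k\big(p_k(I)-p_k(I\setminus T)\big)q_{ik}(I)\ \le\ B(T).
\]
\end{lem}
\begin{proof}
Let $(p,q)$ be the outcome for $I$ and let $p'\ge c$. For $i\in I$ put $r_i=r_i(p)$, $r_i'=r_i(p')$, $s_i=\sum_kp_kq_{ik}$ and $s_i'=\sum_kp'_kq_{ik}$. We claim that
\begin{equation}\label{eq:tangent}
s_i-s_i'\le B_i\ln(r_i'/r_i).
\end{equation}
We may assume that $r_i'$ is finite. The bundle of $i$ has value $r_is_i\le r_i's_i'$, so
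\[
s_i-s_i'\le s_i(1-r_i/r_i')\le s_i\ln(r_i'/r_i).
\]
Either $s_i=B_i$, or $r_i=1$ and the logarithm is nonnegative. This proves (\ref{eq:tangent}).

Summing (\ref{eq:tangent}) over $I\setminus T$ gives
\[
F(I\setminus T,p')-F(I\setminus T,p)\ \ge\ \sum_k(p'_k-p_k)\Big(S_k-\sum_{i\in I}q_{ik}\Big)-\sum_{i\in T}\sum_k(p_k-p_k')q_{ik}.
\]
The first sum on the right is nonnegative, since a keyword with unsold supply has $p_k=c_k\le p_k'$. Taking $T=\emptyset$ shows that $p$ minimizes $F(I,\cdot)$.

For general $T$, note that $F(I\setminus T,p)=W(I)-\sum_{i\in T}B_i\ln r_i$. The first inequality of the lemma is thus $W(I\setminus T)\le F(I\setminus T,p)$. The second is the last display with $p'=p(I\setminus T)$. The third follows from the budget constraints.
\end{proof}

\section{The Duopoly Market Model}\label{sec:duo}
\subsection{Competition for Advertisers}
Now let there be several engines, each with its own keywords. A superscript $j$ refers to engine $j$. A \emph{partition} $\sigma$ places each advertiser, with its whole budget, on one engine, and $I_j$ denotes the set placed on $j$.

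\begin{defn}
The \emph{gain} of a switch by $i$ from engine $j$ to engine $j'$ is $r_i^{j'}(I_{j'}+i)\big/r_i^j(I_j)$. For $\alpha\ge1$, a partition is \emph{$\alpha$-stable} if no switch has gain above $\alpha$. It is \emph{stable} if it is $1$-stable.
\end{defn}

Stable partitions are exactly the pure Nash equilibria of the advertisers' game. One way to read the factor $\alpha$ is that an advertiser forfeits a fraction $1-1/\alpha$ of its return in the period in which it moves.

\subsection{Two Engines with One Keyword Each}
In this subsection we index the two keywords by their engines. Let $D^j(I,t)$ be the total budget of those $i\in I$ with $v_{ij}\ge t$. For $t>c_j$,
\begin{equation}\label{eq:price}
p^j(I)\ge t\iff D^j(I,t)\ge tS_j .
\end{equation}
Indeed, if $p^j(I)\ge t$, the whole supply is sold to advertisers with values at least $t$. If $p^j(I)<t$, all such advertisers exhaust their budgets while revenue is below $tS_j$.

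\begin{lem}\label{lem:one}
(a) If $p^j(I)>p^j(I')$, then some $i\in I\setminus I'$ has $v_{ij}\ge p^j(I)$.

(b) If $i,h\notin I$, $B_i\le B_h$ and $v_{hj}>p^j(I+h)$, then $p^j(I+i)\le p^j(I+h)$.
\end{lem}
\begin{proof}
For (a), take $t=p^j(I)$ in (\ref{eq:price}) to get $D^j(I,t)\ge tS_j>D^j(I',t)$. For (b), every $t\in(p^j(I+h),v_{hj}]$ satisfies $D^j(I+i,t)\le D^j(I+h,t)<tS_j$, so $p^j(I+i)<t$.
\end{proof}

Advertisers who value neither engine may be placed anywhere, and we ignore them. Number the others so that $B_1\ge\dots\ge B_m$, and let $\rho_i=v_{i2}/v_{i1}\in[0,\infty]$, the discount factor of \cite{LC}. In Algorithm \ref{alg:duo}, each advertiser chooses on the forecast that later advertisers will divide at its own discount factor. The forecast may be wrong, but we will see that the choice is never regretted.

\begin{algorithm}
\caption{Calculate a Stable Partition}\label{alg:duo}
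\begin{algorithmic}[1]
\FOR{$h=1,\dots,m$}
\STATE $J_1=\{i<h: i\text{ is on engine }1\}\cup\{i>h:\rho_i\le\rho_h\}$;
\STATE $J_2=\{i<h: i\text{ is on engine }2\}\cup\{i>h:\rho_i>\rho_h\}$;
\STATE place $h$ on an engine $j$ that maximizes $v_{hj}/p^j(J_j+h)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:robust}
Fix any placement of advertisers $1,\dots,h-1$, and place $h$ by lines 2--4. In every partition that extends this placement, if $h$ has a profitable switch, then so does some $i>h$.
\end{lem}
\begin{proof}
We use only that later advertisers have $\rho_i\le\rho_h$ in $J_1$ and $\rho_i\ge\rho_h$ in $J_2$. By symmetry we may therefore assume that $h$ is on engine 1. Put $a_j=p^j(J_j+h)$, $x=p^1(I_1)$ and $y=p^2(I_2+h)$. By assumption and by the choice in line 4,
\[
v_{h2}/y>\max\{1,v_{h1}/x\},\qquad v_{h1}/a_1\ge v_{h2}/a_2 .
\]
It follows that both values of $h$, and hence all four prices, are positive, and that $y/x<\rho_h\le a_2/a_1$. So $x>a_1$ or $a_2>y$.

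In the first case, Lemma \ref{lem:one}(a) gives $i\in I_1\cap J_2$ with $v_{i1}\ge x$. In the second, it gives $i\in I_1\cap J_2$ with $v_{i2}\ge a_2>y$. The forecast is correct for earlier advertisers, so in both cases $i>h$. Thus $\rho_i\ge\rho_h>y/x$, that is, $v_{i2}/y>v_{i1}/x$. In both cases we obtain
\[
v_{i2}/y>\max\{1,v_{i1}/x\}.
\]
Since $B_i\le B_h$, Lemma \ref{lem:one}(b) gives $p^2(I_2+i)\le y$. So $i$ gains by switching.
\end{proof}

\begin{theo}\label{th:duo}
For two engines with one keyword each, Algorithm \ref{alg:duo} finds a stable partition in $O(m^2)$ arithmetic operations. Moreover, if at each step the advertiser of largest index with a profitable switch moves, then from any initial partition the market becomes stable after fewer than $2^m$ switches.
\end{theo}
\begin{proof}
If the output were not stable, the largest index with a profitable switch would contradict Lemma \ref{lem:robust}. Once the values are sorted, each price takes $O(m)$ operations by (\ref{eq:price}).

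For the second claim, $h$ moves only when no $i>h$ wants to. While $1,\dots,h-1$ stay in place, Lemma \ref{lem:robust} therefore identifies an engine that $h$ never leaves, so $h$ moves at most once in that period. The numbers $n_h$ of moves thus satisfy $n_h\le1+\sum_{i<h}n_i$, which gives $\sum_hn_h\le2^m-1$.
\end{proof}

\subsection{Adding an Engine or a Keyword}
\begin{theo}\label{th:class}
Fix at least two engines and a positive number of keywords for each. Every market of this shape has a stable partition if and only if there are exactly two engines with one keyword each. For every other shape there is a counterexample with three advertisers and no reserves.
\end{theo}

Theorem \ref{th:duo} gives one direction, and the following two examples give the other. Both have unit supplies and no reserves. Larger shapes are obtained by adding keywords that nobody values and, in Example \ref{ex:three}, engines that nobody values.

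\begin{expl}[Three engines]\label{ex:three}
The advertisers are as follows.
\[
\begin{array}{c|c|ccc}
 &\text{budget}&\text{engine 1}&\text{engine 2}&\text{engine 3}\\\hline
a&1&4&10&0\\
b&2&7/2&6&0\\
d&6&0&13&12
\end{array}
\]
Advertisers $a$ and $b$ always have a return above $1$ on engine 1, and $d$ has return $2$ on engine 3. So in a stable partition nobody is on an engine it values at zero.

When $d$ is on engine 2, the price there is $7$ if $a$ is present and $6$ otherwise, wherever $b$ is. Since $13/7<2<13/6$, advertiser $d$ is on engine 2 exactly when $a$ is on engine 1. The return of $b$ on engine 1 is $7/6$ or $7/4$. On engine 2 it is $1$ with $d$ and at least $2$ without $d$. So $b$ is on engine 1 exactly when $d$ is on engine 2.

Two partitions remain. If $a,b$ are on engine 1 and $d$ is on engine 2, then $a$ improves from $4/3$ to $10/7$. If $a,b$ are on engine 2 and $d$ is on engine 3, then $a$ improves from $10/3$ to $4$.
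\end{expl}

\begin{expl}[Two engines, three keywords]
Now engine 2 sells two keywords.
\[
\begin{array}{c|c|cc}
 &\text{budget}&\text{engine 1}&\text{engine 2}\\\hline
a&4&6&(4,4)\\
b&1&19/2&(0,2)\\
d&8&18&(17,0)
\end{array}
\]
The clearing prices for each set of advertisers are
\[
\begin{array}{c|ccccccc}
 &a&b&d&ab&ad&bd&abd\\\hline
\text{engine 1}&4&1&8&5&8&9&9\\
\text{engine 2}&(2,2)&(0,1)&(8,0)&(2,2)&(8,4)&(8,1)&(8,4)
\end{array}
\]
On either engine, $a$ has return $1$ with $d$ and more than $1$ without $d$. On engine 2, $b$ has return $1$ with $a$ and $2$ without $a$. On engine 1, the return of $b$ always exceeds $1$ and is at most $19/10$ with $a$. Finally, $d$ has return $17/8$ on engine 2, while on engine 1 it has $2$ with $b$ and $9/4$ without $b$. A stable partition must therefore separate $a$ from $d$, $b$ from $a$, and $d$ from $b$, which two engines cannot do.
\end{expl}

\section{The Oligopoly Market Model}\label{sec:oli}
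From here on the numbers of engines and keywords are arbitrary. By Theorem \ref{th:class}, some reluctance to move is needed for the market to settle. How much is needed depends on the following quantity.

\begin{defn}
The \emph{market power} of $i\in I$ on engine $j$ is
\[
\kappa_i^j(I)=\frac1{B_i}\sum_k\big(p^j_k(I)-p^j_k(I-i)\big)\,q^j_{ik}(I).
\]
A market has \emph{power at most $\kappa$} if $\kappa^j_i(I)\le\kappa$ for all $j$, $I$ and $i\in I$.
\end{defn}

Every market has power at most $1$. If no single departure lowers a price by more than a fraction $\kappa$, the power is at most $\kappa$.

\subsection{The Threshold for Oscillation}
\begin{theo}\label{th:main}
Let $\kappa\in(0,1]$ and $\alpha\ge1$.
\begin{enumerate}
\item If $\alpha\ge e^\kappa$, then in every market of power at most $\kappa$, every sequence of switches with gains above $\alpha$ is finite.
\item If $\alpha<e^\kappa$, then some market of power at most $\kappa$, with two identical engines and equal budgets, has an infinite sequence of switches with gains above $\alpha$.
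\end{enumerate}
\end{theo}

\begin{proof}[Proof of part 1]
Let $\Phi(\sigma)=\sum_jW^j(I_j)$. Suppose that $i$ leaves engine $j$ with gain $g$, turning $\sigma$ into $\sigma'$. Apply the lower bound of Lemma \ref{lem:sand} to the new engine and the upper bound to the old one. This gives
\begin{equation}\label{eq:step}
\Phi(\sigma')-\Phi(\sigma)\ \ge\ B_i\big(\ln g-\kappa_i^j(I_j)\big).
\end{equation}
If $g>e^\kappa$, then $\Phi$ strictly increases, so no partition is visited twice.
\end{proof}

For (\ref{eq:step}) to be tight along a cycle, each advertiser must arrive almost as a price taker and leave with full market power. We achieve this by making each engine behave like a queue. A newcomer shares many keywords with recent arrivals. Later arrivals gradually push it back onto one keyword that no other advertiser present wants, and then it leaves.

\begin{proof}[Proof of part 2]
By decreasing $\kappa$ slightly, we may assume that $\kappa<1$.

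\emph{Parameters.} For a large integer $H$, put $\theta_0=(1-\kappa)^{1/H}$ and $n=\lceil\sum_{d=1}^H\theta_0^d\rceil$. Every term is at least $1-\kappa$, and at least half of the terms are at most $\sqrt{1-\kappa}$. So $(1-\kappa)H\le n<H$ for large $H$. Choose $\theta\in[\theta_0,1)$ with
\begin{equation}\label{eq:theta}
\sum_{d=1}^H\theta^d=n,
\end{equation}
and put $f=\theta^H\ge1-\kappa$. We have $\sum_d(\theta^d-\theta_0^d)<1$, and each term with $d\ge H/2$ is at least $(1-\kappa)\big(\sqrt{f/(1-\kappa)}-1\big)$. Hence $f\to1-\kappa$ as $H\to\infty$. Summing the series in (\ref{eq:theta}) gives $1/\theta=1+(1-f)/n$, so
\[
\theta^{-n}=\Big(1+\frac{1-f}n\Big)^n\longrightarrow e^\kappa .
\]
Fix $H$ so large that $\theta^{-n}>\alpha$.

\emph{The market.} Advertisers, and the keywords of each engine, are indexed by the integers modulo $2H+1$. All budgets and supplies are $1$, and all reserves are $f$. On either engine, advertiser $i$ values keyword $i+d$ at $\theta^d$ for $0\le d\le H$, and values no other keyword. All clearing prices lie in $[f,1]$, so the market has power at most $1-f\le\kappa$.

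\emph{The outcome on an arc.} Suppose that an engine holds $H+1$ consecutive advertisers. We claim that the first has return $1$ and the last has return $\theta^{-n}$. After a rotation, the advertisers are $n-H,\dots,0,1,\dots,n$. Consider the prices
\[
p_k=1\quad(n-H\le k\le0),\qquad p_k=\theta^k\quad(1\le k\le H),\qquad p_k=f\quad\text{otherwise}.
\]
The first two ranges contain $2H+1-n$ consecutive integers, so these keywords are distinct.

An advertiser $i\le0$ values keyword $k\in[i,i+H]$ at $\theta^{k-i}\le p_k$, with equality at $k=i$. Its return is $1$, and we let it buy all of keyword $i$.

An advertiser $i\in[1,n]$ has value-to-price ratio $\theta^{-i}$ on each keyword $k\in[i,H]$. On its other valued keywords, $H<k\le i+H$, the ratio is smaller, because every price is at least $f>\theta^k$. Its return is $\theta^{-i}$.

To allocate keywords $1,\dots,H$, lay out intervals of lengths $\theta,\theta^2,\dots,\theta^H$ in this order. By (\ref{eq:theta}) they fill $[0,n]$. Let advertiser $i\in[1,n]$ spend on keyword $k$ the length of the overlap between the $k$th interval and $[i-1,i]$. The $k$th interval ends before the point $k$, so $i$ buys only keywords $k\ge i$. These advertisers exhaust their budgets, and keywords $1,\dots,H$ are sold out. The engine is cleared, and the claim follows.

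\emph{The cycle.} Put $s,\dots,s+H$ on one engine and the remaining advertisers $s-H,\dots,s-1$ on the other. Advertiser $s$ is the first of its arc and has return $1$. After switching, it is the last of the arc $s-H,\dots,s$ and has return $\theta^{-n}>\alpha$. The new partition has the same form as the old one, with the engines exchanged. So the step can be repeated forever.
\end{proof}

\begin{rem}
The threshold over all markets is $e$ even without reserves, since the reserves in the cycle can be replaced by two house advertisers who never move. Also, each mover in the cycle goes from zero utility to positive utility. No threshold on the ratio of net utilities can therefore prevent oscillation, which is why we measure gains by returns.
\end{rem}

\subsection{Existence of Approximately Stable Partitions}
\begin{cor}\label{cor:exist}
Every market of power at most $\kappa$ has an $e^\kappa$-stable partition from which, in addition, no group can switch so that every mover's return grows by more than a factor $e$. For $\varepsilon>0$, every sequence of switches with gains above $e^{\kappa+\varepsilon}$ has length at most $(L+1)B(\mathcal I)/(\varepsilon\min_iB_i)$.
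\end{cor}
\begin{proof}
Let $\sigma$ maximize $\Phi$. It is $e^\kappa$-stable by (\ref{eq:step}). Suppose a group $T$ switches, giving $\sigma'$ and new returns $r_i'$. On each engine, apply Lemma \ref{lem:sand} first to those who leave and then to those who arrive. This yields
\[
0\ge\Phi(\sigma')-\Phi(\sigma)\ge\sum_{i\in T}B_i\big(\ln(r_i'/r_i)-1\big),
\]
so some mover has $r_i'\le e\,r_i$. The bound on the length follows from (\ref{eq:step}), since Lemma \ref{lem:sand} gives $0\le\Phi\le(L+1)B(\mathcal I)$.
\end{proof}

Since $e^\kappa=1+\kappa+O(\kappa^2)$, the next result shows that this factor is optimal to first order even when the partition may be chosen freely.

\begin{prop}\label{pr:ring}
For $0<\kappa\le(\sqrt5-1)/2$, there is a market of power at most $\kappa$, with two identical engines and three advertisers, in which every partition admits a switch of gain $1+\kappa$.
\end{prop}
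\begin{proof}
Put $\beta=1+\kappa$ and $w=1-\beta\kappa\ge0$. The advertisers are indexed modulo $3$ and have budget $\beta$. Each engine has unit supplies of keywords $g_i$ with reserve $w$ and keywords $h_i$ with reserve $\kappa$. Advertiser $i$ values $g_i$, $h_i$ and $h_{i+1}$ at $\beta w$, $\beta^2\kappa$ and $\beta\kappa$ respectively, and values nothing else.

For $i\in I$, set $r_i=1$ if $i+1\in I$, and $r_i=\beta$ otherwise. We claim that these are the returns. For $i\in I$, price $g_i$ at $\beta w/r_i$ and $h_i$ at $\beta^2\kappa/r_i$, and leave all other keywords at their reserves. Let $i$ buy all of $g_i$ and $h_i$, at a total cost of $\beta/r_i$. If $i+1\in I$, this exhausts its budget, and $h_{i+1}$ costs at least its value $\beta\kappa$. If $i+1\notin I$, it spends the remaining $\kappa$ on $h_{i+1}$, at value-to-price ratio $\beta$. This clears the engine and proves the claim.

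We bound market power by the payment in excess of reserves, for any clearing allocation. If $r_i=1$, nobody else will pay for $g_i$ or $h_i$. So $i$ spends its whole budget on them, and its excess is $\beta-w-\kappa=\kappa\beta$. If $r_i=\beta$, then $h_i$ is the only keyword valued by $i$ that is above its reserve, and the excess is at most $\kappa^2$. The power is thus at most $\kappa$.

In any partition, some $i$ shares an engine with $i+1$. By switching, it raises its return from $1$ to $\beta$.
\end{proof}

\subsection{Comparison with Splittable Budgets}
If price-taking advertisers may split their budgets, as in \cite{LC}, an equilibrium is an outcome $(p^*,q^*)$ that clears all keywords of all engines jointly. Let $R_j^*$ be the revenue of engine $j$ in this outcome, and let $R^*=\sum_jR_j^*$. When advertisers are small, every nearly stable partition gives nearly these revenues.

\begin{prop}\label{pr:rev}
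Suppose that there are no reserves and that every keyword is valued by some advertiser. Consider an $\alpha$-stable partition in which no single newcomer would raise any price by more than a finite factor $\lambda\ge1$, and put $\eta=\ln(\alpha\lambda)$. Its revenues $R_j$ satisfy
\[
\sum_j|R_j-R_j^*|\le(\sqrt\eta+\eta/2)\,R^* .
\]
\end{prop}
\begin{proof}
Let $p$, $q$ and $r_i$ be the prices, quantities and returns in the partition. The assumptions imply that all prices $p_k,p_k^*$ are positive and that $v_{ik}/p_k\le\alpha\lambda r_i$ for every keyword $k$ of every engine. With $b_{ik}=p_kq_{ik}$ and $b^*_{ik}=p_k^*q^*_{ik}$, and summing over the keywords that $i$ values,
\begin{align*}
\sum_kb^*_{ik}\ln\frac{v_{ik}}{p_k}-\eta\sum_kb^*_{ik}&\le B_i\ln r_i=\sum_kb_{ik}\ln\frac{v_{ik}}{p_k},\\
\sum_kb_{ik}\ln\frac{v_{ik}}{p^*_k}&\le B_i\ln r_i(p^*)=\sum_kb^*_{ik}\ln\frac{v_{ik}}{p^*_k}.
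\end{align*}
Adding these over all $i$ gives $\sum_kS_k(p_k-p_k^*)\ln(p_k/p_k^*)\le\eta R^*$. Let $\Delta=\sum_kS_k|p_k-p_k^*|$. The inequality $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$ and Cauchy--Schwarz yield $\Delta^2\le(2R^*+\Delta)\eta R^*/2$. Hence $\Delta\le(\sqrt\eta+\eta/2)R^*$, and $\sum_j|R_j-R_j^*|\le\Delta$.
\end{proof}

Under these assumptions, an engine whose share of $R^*$ exceeds $\sqrt\eta+\eta/2$ cannot lose all of its advertisers.

\section{Computational Results}\label{sec:comp}
\begin{theo}\label{th:hard}
Fix a rational $\kappa$ with $0<\kappa<(\sqrt5-1)/2$. For two-engine markets of power at most $\kappa$, it is NP-hard to distinguish those that have a stable partition from those in which every partition admits a switch of gain $1+\kappa$. In particular, deciding whether a market has an $\alpha$-stable partition is NP-hard for every fixed $1\le\alpha<(1+\sqrt5)/2$.
\end{theo}
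\begin{proof}
Given a 3-CNF formula, create for each clause a copy of the advertisers and keywords of Proposition \ref{pr:ring}, using the same two engines for all copies. All values so far are below $2$. Let $N$ be the number of keywords per engine. For each variable $x$, add an advertiser with budget $3N/\kappa$. On engine 1 it has value $2$ for every keyword of each clause containing $x$. On engine 2 it has value $2$ for every keyword of each clause containing $\neg x$. Its other values are zero. Placing it on engine 1 means setting $x$ to true.

A variable advertiser spends at most $2N$. So it always has return $1$ and power below $\kappa$, and the keywords it values on its engine cost at least $2$. On each engine, the advertisers of a clause are therefore either priced out, with return $1$ and power $0$, or face exactly the market of Proposition \ref{pr:ring}. The whole market has power at most $\kappa$.

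Under a satisfying assignment, each clause is priced out of at least one engine. Placing its three advertisers on the other engine gives a stable partition. If the formula is unsatisfiable, then in every partition some clause is priced out of neither engine, and one of its advertisers has a switch of gain $1+\kappa$.
\end{proof}

The bound in Corollary \ref{cor:exist} is polynomial when the ratios between budgets are polynomially bounded. To handle arbitrary budgets, we show that advertisers who are individually nearly content cannot raise $\Phi$ much by moving together.

\begin{lem}\label{lem:group}
Let $\sigma'$ differ from $\sigma$ exactly on the set $T$, and suppose that no member of $T$ has a switch of gain above $\alpha$ in $\sigma$. Then $\Phi(\sigma')-\Phi(\sigma)\le(1+\ln\alpha)B(T)$.
\end{lem}
\begin{proof}
Consider an engine whose set changes from $I$ to $I'$, losing $T^-$ and receiving $T^+$. Let $\hat p$ be the coordinatewise maximum of $p(I)$ and the vectors $p(I+i)$ for $i\in T^+$. By Lemma \ref{lem:mono}, $\sum_kS_k(\hat p_k-p_k(I))\le B(T^+)$. Returns are nonincreasing in prices, so Lemma \ref{lem:sand} gives
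\[
W(I')\le F(I',\hat p)\le W(I)-\sum_{i\in T^-}B_i\ln r_i(I)+\sum_{i\in T^+}B_i\big(1+\ln r_i(I+i)\big).
\]
Summing over the engines proves the lemma.
\end{proof}

\begin{theo}\label{th:alg}
For every fixed $\alpha>e^3$, an $\alpha$-stable partition of any market with rational data can be computed in polynomial time.
\end{theo}
\begin{proof}
Choose rational constants $\alpha_1,\alpha_2$ and $\delta\in(0,1)$ with
\[
\ln\alpha_1\ge1+\delta,\qquad\ln\alpha_2\ge2+\ln\alpha_1+\delta,\qquad\alpha_2(1+\delta)^2\le\alpha .
\]
Rescale money so that the largest budget is $1$. Let $M=\lceil m(L+2)/\delta^2\rceil$ and $G_t=\{i:M^{-t}<B_i\le M^{1-t}\}$, so that $G_0=\emptyset$.

Start with empty engines and run phases $t=0,1,\dots$, up to and including the last $t$ with $G_t\ne\emptyset$. There are polynomially many phases. In phase $t$, first place $G_{t+1}$ arbitrarily. Then, as long as possible, perform a switch by a member of $G_{t+1}$ with gain above $\alpha_1$, or by a member of $G_t$ with gain above $\alpha_2$. Gains and $\Phi$ refer to the advertisers placed so far.

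\emph{Running time.} By (\ref{eq:step}), each switch in phase $t$ raises $\Phi$ by at least $\delta M^{-t-1}$. By Lemma \ref{lem:sand}, $\Phi$ varies by at most $(L+1)B(G_t\cup G_{t+1})$ during the phase. So the phase has at most $m(L+1)M^2/\delta$ switches.

\emph{Little of $G_t$ moves in phase $t$.} Let $\sigma$ be the partition before the phase, $\tau$ the partition after it, and $\sigma'$ the result of deleting $G_{t+1}$ from $\tau$. Let $\mu_t$ be the sum of the movers' budgets over all switches by $G_t$ in this phase. Placing new advertisers does not lower $\Phi$, so (\ref{eq:step}) gives
\[
\Phi(\tau)-\Phi(\sigma)\ge(1+\ln\alpha_1+\delta)\mu_t .
\]
The previous phase left no member of $G_t$ with a gain above $\alpha_1$. Lemma \ref{lem:group} for $\sigma,\sigma'$ and Lemma \ref{lem:sand} for $\sigma',\tau$ therefore give
\[
\Phi(\tau)-\Phi(\sigma)\le(1+\ln\alpha_1)\mu_t+(L+1)B(G_{t+1}).
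\]
Hence $\mu_t\le(L+1)B(G_{t+1})/\delta$.

\emph{Stability.} Let $i\in G_t$. After phase $t$ it has no gain above $\alpha_2$, and it never moves again. The advertisers who are placed or moved afterwards have total budget at most
\[
\mu_{t+1}+\sum_{s\ge t+2}B(G_s)\le\frac{m(L+2)}{\delta}M^{-t-1}\le\delta B_i ,
\]
where $\mu_{t+1}=0$ if $t$ is the last phase. By Lemma \ref{lem:mono}, these changes lower the return of $i$ by a factor of at most $1+\delta$. They also raise its prospective return on any other engine by a factor of at most $1+\delta$. Its final gain is thus at most $\alpha_2(1+\delta)^2\le\alpha$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}
We studied advertisers who place their whole budgets on one of several market-clearing engines and anticipate their effect on prices. In the duopoly of Liu and Chiu, this foresight alone guarantees an equilibrium. It no longer does so once an engine or a keyword is added. In general, oscillation is excluded throughout the markets of power at most $\kappa$ exactly when the switching threshold is at least $e^\kappa$.

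Several questions remain. The best factor for the existence of an approximately stable partition in all markets lies between $(1+\sqrt5)/2$ and $e$, and we have not determined it. Our cycle uses many keywords, so the exact oscillation threshold for single-keyword engines is also open. We do not know whether a factor close to $e$ can be reached in polynomial time for arbitrary budgets. Finally, we have held supplies fixed, and it would be valuable to learn how the threshold changes when an engine's revenue affects its ability to attract users.

\begin{thebibliography}{99}\small
\bibitem{AMT} I. Ashlagi, D. Monderer and M. Tennenholtz. Simultaneous ad auctions. \emph{Mathematics of Operations Research}, 2011.
\bibitem{CFGS} I. Caragiannis, A. Fanelli, N. Gravin and A. Skopalik. Approximate pure Nash equilibria in weighted congestion games: existence, efficient computation, and structure. arXiv:1107.2248.
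\bibitem{CR} H.-L. Chen and T. Roughgarden. Network design with weighted players. \emph{Theory of Computing Systems}, 2009.
\bibitem{CYZ} L. Chen, Y. Ye and J. Zhang. A note on equilibrium pricing as convex optimization. \emph{WINE}, 2007.
\bibitem{CGG} G. Christodoulou, M. Gairing, Y. Giannakopoulos, D. Po\c{c}as and C. Waldmann. Existence and complexity of approximate equilibria in weighted congestion games. arXiv:2002.07466.
\bibitem{CDG} R. Cole, N. Devanur, V. Gkatzelis, K. Jain, T. Mai, V. Vazirani and S. Yazdanbod. Convex program duality, Fisher markets, and Nash social welfare. \emph{EC}, 2017.
\bibitem{CGGo} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division. \emph{EC}, 2013.
\bibitem{CKP} V. Conitzer, C. Kroer, D. Panigrahi, O. Schrijvers, N. Stier-Moses, E. Sodomka and C. Wilkens. Pacing equilibrium in first price auction markets. \emph{Management Science}, 68(12), 2022.
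\bibitem{EFM} G. Ellison, D. Fudenberg and M. M\"obius. Competing auctions. \emph{Journal of the European Economic Association}, 2004.
\bibitem{FLS} Y. Feng, B. Lucier and A. Slivkins. Strategic budget selection in a competitive autobidding world. \emph{STOC}, 2024.
\bibitem{FGL} S. Finster, P. Goldberg and E. Lock. Competitive and revenue-optimal pricing with budgets. arXiv:2310.03692.
\bibitem{GMT} M. Gairing, B. Monien and K. Tiemann. Routing (un-)splittable flow in games with player-specific linear latency functions. \emph{ICALP}, 2006.
\bibitem{GTV} J. Garg, S. Taherijam and V. Vazirani. A strongly polynomial algorithm for Arctic auctions. arXiv:2604.24756.
\bibitem{GPP} C. Georgiou, T. Pavlides and A. Philippou. Network uncertainty in selfish routing. \emph{IPDPS}, 2006.
\bibitem{GP} Y. Giannakopoulos and D. Po\c{c}as. A unifying approximate potential for weighted congestion games. arXiv:2005.10101.
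\bibitem{KVV} R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. \emph{STOC}, 1990.
\bibitem{LT} J. Li and P. Tang. Price competition in linear Fisher markets: stability, equilibrium and personalization. arXiv:2407.11869.
\bibitem{LC} J. Liu and D.-M. Chiu. Mathematical modeling of competition in sponsored search market. arXiv:1006.1019, 2010.
\bibitem{Mil} I. Milchtaich. Congestion games with player-specific payoff functions. \emph{Games and Economic Behavior}, 1996.
\bibitem{Tak} K. Takazawa. Pure Nash equilibria in weighted congestion games with complementarities and beyond. arXiv:2401.03861.
\end{thebibliography}

\end{document}
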